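\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\poly}{\mathcal H}
\newcommand{\polyn}{\mathcal H_n^{\mathbb Z}}
\newcommand{\upoly}{\mathcal C}
\newcommand{\conv}{\mathrm{CH}}
\newcommand{\Xp}{X_{\vec\pi}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{How Likely Is a Random Histogram to Lie in a Polyhedron?\\
\large A Short Proof of Xia's Theorem for Strictly Positive Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smoothed analysis of tied elections rests on Xia's PMV-in-polyhedron theorem~\cite{Xia21}. An adversary assigns each of $n$ independent agents a distribution from a fixed closed and strictly positive set of distributions over finitely many outcomes. The theorem says that the largest and smallest probabilities for the histogram to lie in a fixed polyhedron with an integer constraint matrix are zero, exponentially small, or of polynomial order, and it identifies the case and the degree. We give a short, elementary proof of the full theorem. After conditioning on everything except some fair coin flips, all but one of the coordinates of the histogram become independent shifted binomials. Combined with a rounding argument for the integer points of the polyhedron, this gives both polynomial bounds. We also deduce the extension to finite unions of polyhedra and, under the same assumptions on the distributions and for a fixed number of alternatives, the trichotomy for ties under integer positional scoring rules, edge-order-based rules, STV, and Coombs.
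\end{abstract}

\section{Introduction}

Imagine that an even number $n$ of agents choose between two alternatives by flipping fair coins. The chance of a tie is $2^{-n}\binom{n}{n/2}$, which has order $n^{-1/2}$. Does anything this simple survive when ballots have many possible values? What if no two agents vote according to the same distribution, and a tie is described by several equations and inequalities?

Xia~\cite{Xia21} determined the order of such probabilities in great generality, thereby addressing a question of Marchant~\cite{Marchant}. The central tool is a theorem on the probability that the histogram of the votes, a \emph{Poisson multinomial variable (PMV)}, lies in a polyhedron. Its statement is short. Its proof solves an extremal problem over vectors of distributions, imports two probability bounds from~\cite{Xia20}, and uses a proximity theorem from integer programming. This suggests the following question.

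\begin{center}
\emph{Can the general theorem be reduced directly to fair coins?}
\end{center}

A small example shows the obstacles.

\begin{ex}\label{ex:intro}
Each agent independently names one of three alternatives, and $X_i$ counts the votes for $i$. Consider the event $X_1=X_2=X_3$. It is impossible unless $3\mid n$. If $3\mid n$ and votes are uniform, its probability is $3^{-n}n!/((n/3)!)^3=\Theta(1/n)$. If the agents have different distributions, this formula is no longer available, and a normal approximation with error $O(n^{-1/2})$ cannot detect the answer.
\end{ex}

A proof must therefore control the point probabilities of dependent counts. It must also find enough integer points in the polyhedron for \emph{every} feasible $n$, despite divisibility constraints.

\paragraph{The Model.} We work in the smoothed social choice framework of~\cite{Xia20,Xia21}. There are $q$ possible votes and a set $\Pi$ of distributions over them. An adversary picks a member of $\Pi$ for each agent, and the votes are then drawn independently. The set $\Pi$ is closed and \emph{strictly positive}, meaning that all probabilities are at least some $\epsilon>0$. Only $n$ grows.

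\paragraph{Our Contributions.} We give a new proof of the main theorem of~\cite{Xia21}, with the same hypotheses and conclusions.

\medskip\noindent\textbf{Theorem~\ref{thm:main} (Xia's PMV-in-polyhedron theorem, informally).} \emph{Fix a closed and strictly positive $\Pi$ and a polyhedron $\{x\in\R^q:Ax\le b\}$ with $A$ integral and $b$ real. For both the maximizing and the minimizing adversary, the probability that the histogram lies in the polyhedron is $0$, $\exp(-\Theta(n))$, or $\Theta(n^{(d-q)/2})$, where $d$ is the dimension of $\{x:Ax\le0\}$.}

\medskip
The formal statement specifies when each case occurs. Beyond elementary linear algebra and compactness, the proof uses Hoeffding's inequality, the size of binomial coefficients near the middle, and the Minkowski--Weyl theorem. It assumes no lemma of~\cite{Xia20,Xia21} and no multivariate limit theorem. We also derive Xia's extension to unions (Theorem~\ref{thm:union}) and the trichotomy for ties (Section~\ref{sec:ties}).

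\paragraph{Technical Innovations.} The proof has two ingredients.

The first is a way of sampling the votes. For each $i<q$, every agent has a small chance of being \emph{undecided between $i$ and $q$}, and settles the matter with a fair coin. Once everything but the coins is revealed, the first $q-1$ counts are independent shifted binomials. The upper and lower probability estimates both come from this product distribution.

The second is a way of listing integer points. We first find an integer point of the polyhedron that is about $\sqrt n$ votes short of $n$. We then supply the missing votes in blocks of equal size, using $d$ linearly independent types of block from the cone $\{x:Ax\le0\}$. Every way of doing so stays in the polyhedron, and there are $\Theta(n^{(d-1)/2})$ ways.

\subsection{Related Work and Discussions}

\paragraph{The original proof.} The closest work is~\cite{Xia21}, whose proof is the only earlier proof of the full theorem that we know. We keep its outline: concentration handles the exponential case, a split into free and determined coordinates gives the polynomial upper bound, and a count of integer points times a pointwise estimate gives the lower bound. The use of the Minkowski--Weyl theorem, the maximizing adversary's strategy, the treatment of unions, and the encoding of ties by polyhedra also come from there. We replace the arguments for the two polynomial bounds, which make up most of that proof. Table~\ref{tab:compare} gives the details.

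\paragraph{Smoothed social choice.} The theorem is applied to iterative voting in~\cite{KX}, and its approach is extended to coalitions of varying size in~\cite{Xia22}. Flanigan, Halpern, and Psomas~\cite{FHP} give simple sufficient conditions for the smoothed satisfaction of axioms in a slightly narrower model. Their general bound for ties under decisive hyperplane rules is $O(n^{-1/2})$, so it does not determine the exponents considered here.

\paragraph{Extracting fair coins.} Finding a fair coin inside a random variable is a classical technique, known as \emph{Bernoulli part extraction}. It goes back to Kolmogorov~\cite{Kolmogorov}, and was developed for local limit theorems by McDonald~\cite{McDonald} and Davis and McDonald~\cite{DM}. Giuliano and Weber~\cite{GW} give an effective one-dimensional version that, like our argument, controls the conditional mean; see also Penrose and Peres~\cite{PP}. Lemma~\ref{lem:coins} applies this technique in $q-1$ directions at once.

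\paragraph{Poisson multinomial variables.} Daskalakis, Kamath, and Tzamos~\cite{DKT} use two-stage sampling to isolate a pair of coordinates when rounding the parameters of a PMV. Beame, Holman, and Kornerup~\cite[Proposition~5.21]{BHK} bound the point probabilities of a strictly positive PMV from above with an explicit constant. This corresponds to the case $d=1$ of our Lemma~\ref{lem:coins}(a). Lemma~\ref{lem:coins}(b) reproves, for large $n$, Lemma~1 of~\cite{Xia21}.

\paragraph{Integer points.} In Lemma~\ref{lem:points} we round down the coefficients of a conic combination. This device is familiar from the proofs of Gordan's lemma and of Meyer's theorem on integer hulls~\cite[Chapter~16]{Schrijver}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic Setting.} Write $[q]=\{1,\dots,q\}$, and let $e_1,\dots,e_q$ be the standard basis of $\R^q$. For $x\in\R^q$, put $\sigma(x)=\sum_i x_i$ and $|x|=\max_i|x_i|$. Distances refer to this norm. We identify distributions over $[q]$ with probability vectors in $\R^q$.

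\begin{dfn}[\textbf{PMVs}]
Let $\vec\pi=(\pi_1,\dots,\pi_n)$ be distributions over $[q]$, and draw one vote from each, independently. The PMV $X=\Xp\in\Z^q$ records the number of votes of each kind. Its mean is $\mu=\sum_j\pi_j$.
\end{dfn}

\begin{dfn}[\textbf{Strict positivity}]
A collection of distributions is \emph{strictly positive (by $\epsilon>0$)} if all entries of all its members are at least $\epsilon$.
\end{dfn}

The set $\Pi$ is always nonempty. Its convex hull is denoted by $\conv(\Pi)$, and is compact when $\Pi$ is closed.

\paragraph{Polyhedra.} For an integer matrix $A$ with $q$ columns and a real vector $b$, let
\[
\poly=\{x\in\R^q:Ax\le b\},\qquad K=\{x\in\R^q:Ax\le0\},\qquad
\polyn=\{x\in\poly\cap\Z_{\ge0}^q:\sigma(x)=n\}.
\]
The set $K$ is the \emph{characteristic cone}, written $\poly_{\leqslant0}$ in~\cite{Xia21}. Its dimension is that of its linear span. Note that $\poly+K\subseteq\poly$.

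\paragraph{Three textbook facts.}

\begin{fact}[\textbf{Hoeffding}~\cite{Hoeffding63}]\label{f:hoeffding}
If $S$ is a sum of $n$ independent $[0,1]$-valued random variables and $t>0$, then $\Pr(|S-\mathbb ES|\ge t)\le2e^{-2t^2/n}$.
\end{fact}

\begin{fact}[\textbf{Fair coins}]\label{f:binom}
Let $B_N(k)=2^{-N}\binom Nk$. Then $\max_kB_N(k)=O(N^{-1/2})$. For fixed $\rho>0$ and large $N$, we have $B_N(k)=\Omega(N^{-1/2})$ uniformly over integers $k$ with $|k-N/2|\le\rho\sqrt N$.
\end{fact}

Indeed, the middle term is the largest and is $\Theta(N^{-1/2})$ by Stirling's formula. Each of the $O(\sqrt N)$ steps from the middle to $k$ multiplies it by $1-O(N^{-1/2})$, because $B_N(j+1)/B_N(j)=(N-j)/(j+1)$.

\begin{fact}[\textbf{Minkowski--Weyl}~{\cite[Chapters~7 and~8]{Schrijver}}]\label{f:mw}
The cone $K$ is the set of nonnegative real combinations of finitely many integer vectors $g_1,\dots,g_h$, and $\poly=Q+K$ for a bounded set $Q$.
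\end{fact}

\section{The PMV-in-Polyhedron Problem and the Main Theorem}\label{sec:main}

The problem is to estimate the supremum and the infimum of $\Pr(\Xp\in\poly)$ over $\vec\pi\in\Pi^n$.

\paragraph{A high-level view.} If $\polyn$ is empty, no histogram lies in $\poly$. Otherwise, the position of $\mu/n$ matters. If it stays away from $K$, reaching $\poly$ takes a deviation of order $n$, which is exponentially unlikely. If it lies in $K$, we expect $X$ to be spread over about $n^{(q-1)/2}$ integer points near $\mu$, of which about $n^{(\dim K-1)/2}$ belong to $\poly$. The ratio of these numbers is the polynomial rate below.

\begin{thm}[\textbf{PMV-in-polyhedron}~{\cite[Theorem~1]{Xia21}}]\label{thm:main}
Fix $q\ge1$, a closed and strictly positive set $\Pi$ of distributions over $[q]$, and a polyhedron $\poly\subseteq\R^q$ with an integer matrix $A$. Let $d=\dim K$. Then
\begin{align*}
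\sup_{\vec\pi\in\Pi^n}\Pr(\Xp\in\poly)&=
\begin{cases}
0&\text{if }\polyn=\emptyset,\\
\exp(-\Theta(n))&\text{if }\polyn\ne\emptyset\text{ and }K\cap\conv(\Pi)=\emptyset,\\
\Theta(n^{(d-q)/2})&\text{if }\polyn\ne\emptyset\text{ and }K\cap\conv(\Pi)\ne\emptyset,
\end{cases}\\
\inf_{\vec\pi\in\Pi^n}\Pr(\Xp\in\poly)&=
\begin{cases}
0&\text{if }\polyn=\emptyset,\\
\exp(-\Theta(n))&\text{if }\polyn\ne\emptyset\text{ and }\conv(\Pi)\not\subseteq K,\\
\Theta(n^{(d-q)/2})&\text{if }\polyn\ne\emptyset\text{ and }\conv(\Pi)\subseteq K.
\end{cases}
\end{align*}
\end{thm}

\paragraph{Remarks on the constants.} As in~\cite{Xia21}, the constants may depend on $q$, $\Pi$, $A$, and $b$, but not on $n$. The zero and polynomial cases hold for every $n\ge1$. In the exponential case the value lies between $\epsilon^n$ and $Ce^{-cn}$ for every $n\ge1$, with constants $C,c>0$.

\paragraph{Remarks on the comparison with the original proof.} Table~\ref{tab:compare} lists the three substantial steps of the original proof and their replacements. Our proof is in Appendix~\ref{app:main}.

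\begin{table}[ht]
\centering\small
\caption{The polynomial bounds in the two proofs.}\label{tab:compare}
\medskip
\begin{tabular}{|p{0.16\textwidth}|p{0.47\textwidth}|p{0.26\textwidth}|}
\hline
\textbf{Step}&\textbf{In~\cite{Xia21}}&\textbf{Here}\\\hline
Pointwise lower bound&An extremal argument, extending~\cite{Hoeffding56}, reduces to at most $2^q$ distinct distributions. A second reduction leads to the i.i.d.\ bound~\cite[Lemma~4]{Xia20}.&A product of $q-1$ binomial probabilities, from~\eqref{eq:product}.\\\hline
Upper bound&Implicit equalities, row reduction, a Bayesian network adapted to $A$, and the anti-concentration bound~\cite[Lemma~3]{Xia20}.&Finitely many translates of $\spn K$, and $q-d$ factors of the same product.\\\hline
Integer points&A relative interior point of $K$, the proximity theorem of~\cite{Cook}, and a dilated neighborhood that is checked for feasibility and nonnegativity.&The explicit list~\eqref{eq:list}, which is feasible because $\poly+K\subseteq\poly$.\\\hline
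\end{tabular}
\end{table}

\subsection{Extension to Unions of Polyhedra}

Let $\upoly=\poly_1\cup\dots\cup\poly_I$, where each $\poly_i$ has an integer matrix and characteristic cone $K_i$. Call $\poly_i$ \emph{active at $n$} if it contains a nonnegative integer vector with sum $n$. Define
\[
d_n(p)=\max\{\dim K_i:\poly_i\text{ is active at }n\text{ and }p\in K_i\},
\]
with $\max\emptyset=-1$. Let $\alpha_n$ and $\beta_n$ be the maximum and the minimum of $d_n$ over $\conv(\Pi)$. Neither is zero, since a cone containing a probability vector has positive dimension.

\begin{thm}[\textbf{Unions}~{\cite[Theorem~2]{Xia21}}]\label{thm:union}
Fix such a union $\upoly$ and a closed and strictly positive $\Pi$. If no $\poly_i$ is active at $n$, then $\Pr(\Xp\in\upoly)=0$ for all $\vec\pi\in\Pi^n$. Otherwise,
\[
\sup_{\vec\pi\in\Pi^n}\Pr(\Xp\in\upoly)=
\begin{cases}
\exp(-\Theta(n))&\text{if }\alpha_n<0,\\
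\Theta(n^{(\alpha_n-q)/2})&\text{if }\alpha_n>0,
\end{cases}
\]
and the same holds for the infimum with $\beta_n$ in place of $\alpha_n$.
\end{thm}

The proof is in Appendix~\ref{app:union}.

\section{Smoothed Likelihood of Ties}\label{sec:ties}

We now record how the results on elections follow. Fix $m\ge3$ alternatives and $2\le k\le m$. A vote is one of the $q=m!$ rankings, an \emph{$n$-profile} is a list of $n$ votes, and a rule maps each profile to a nonempty set of winners. The \emph{max} and \emph{min smoothed likelihoods of $k$-way ties} are the supremum and the infimum, over $\vec\pi\in\Pi^n$, of the probability of exactly $k$ winners.

Call a rule \emph{sign-determined} if there are integer linear forms $h_1,\dots,h_L$ such that the winners depend only on the \emph{pattern} $\tau=(\sign h_i(x))_{i\le L}$ of the histogram $x$. These are generalized scoring rules, or hyperplane rules, with integer coefficients~\cite{XC,MPR}. All three families treated in~\cite{Xia21} are of this kind:
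\begin{itemize}
\item \textbf{Integer positional scoring rules} award $s_i\in\Z$ points for position $i$, where $s_1\ge\dots\ge s_m$ and $s_1>s_m$, and elect the highest scorers. The forms are the score differences.
\item \textbf{Edge-order-based rules}, including Copeland, maximin, Schulze, and ranked pairs, depend only on the weak order of the pairwise majority margins. The forms are the differences of margins.
\item \textbf{STV and Coombs} repeatedly eliminate an alternative with the lowest plurality or veto score, respectively. The winners are those who survive under some tie-breaking. The forms are the score differences after each possible set of alternatives is deleted.
\end{itemize}

Let $\mathcal T_n$ be the set of patterns of $n$-profiles with exactly $k$ winners, and let $\mathrm{rk}(\tau)$ be the rank of $\{h_i:\tau_i=0\}$. Say that $\tau$ \emph{refines} $p$ if $\sign h_i(p)\in\{0,\tau_i\}$ for all $i$. Put
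\[
\ell_n(p)=\min\{\mathrm{rk}(\tau):\tau\in\mathcal T_n\text{ refines }p\},\qquad\min\emptyset=\infty.
\]

\begin{thm}[\textbf{Ties: sign-determined rules}]\label{thm:ties}
Fix $m$, $k$, a sign-determined rule, and a closed and strictly positive $\Pi$. If $\mathcal T_n=\emptyset$, both smoothed likelihoods of $k$-way ties are $0$. Otherwise, let $\ell$ be the minimum (respectively, maximum) of $\ell_n$ over $\conv(\Pi)$. The max (respectively, min) smoothed likelihood is $\exp(-\Theta(n))$ if $\ell=\infty$, and $\Theta(n^{-\ell/2})$ if $\ell<\infty$.
\end{thm}

For scoring rules, Theorem~\ref{thm:union} gives the exponent directly. We score a distribution by treating it as a fractional histogram.

\begin{coro}[\textbf{Ties: scoring rules}~{\cite[Theorem~3]{Xia21}}]\label{coro:score}
Fix $m$, $k$, an integer positional scoring rule, and a closed and strictly positive $\Pi$. If no $n$-profile has exactly $k$ winners, both smoothed likelihoods are $0$. Otherwise, the max (respectively, min) smoothed likelihood is $\Theta(n^{-(k-1)/2})$ if some (respectively, every) $p\in\conv(\Pi)$ has at least $k$ winners, and is $\exp(-\Theta(n))$ if not.
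\end{coro}

Appendix~\ref{app:ties} proves both statements and computes $\mathrm{rk}(\tau)$ for the other two families. Xia also characterizes the patterns that occur for large $n$ and optimizes over them for individual rules. Those combinatorial arguments are separate from Theorem~\ref{thm:main}, and we do not revisit them.

\section{Future Work}

Our constants deteriorate quickly as $q$ grows or $\epsilon$ shrinks, and we have not tried to optimize them. Can coins adapted to the voting rule give useful bounds when the number of alternatives grows? What form should the theorem take when only some pairs of votes can be joined by a coin, as happens without strict positivity?

\appendix

\section{Materials for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Step~1 concerns only the PMV, and Step~2 only the polyhedron. Step~3 combines them for a given $\vec\pi$, and Step~4 chooses $\vec\pi$.

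\paragraph{Step 1. Reduce the PMV to fair coins.}

\begin{lem}[\textbf{Subspaces and points}]\label{lem:coins}
Fix $q$, $\epsilon>0$, and $R>0$. For all large $n$ and all $\vec\pi$ that are strictly positive by $\epsilon$:
\begin{enumerate}
\item[(a)] $\Pr(X\in L)=O(n^{(d-q)/2})$ for every $(d-1)$-dimensional affine subspace $L$ of the hyperplane $\{\sigma=n\}$, where $1\le d\le q$;
\item[(b)] $\Pr(X=x)=\Omega(n^{(1-q)/2})$ for every $x\in\Z^q$ with $\sigma(x)=n$ and $|x-\mu|\le R\sqrt n$.
\end{enumerate}
The constants and the threshold for $n$ depend only on $q$, $\epsilon$, and $R$.
\end{lem}

\begin{proof}
Put $\eta=\epsilon/q$ and write
\[
\pi_j=\nu_j+\sum_{i<q}2\eta\cdot\frac{e_i+e_q}{2}.
\]
Strict positivity gives $\nu_j\ge0$, so we may draw the votes in two stages. First, each agent $j$ independently becomes either \emph{decided on $i$}, with probability $\nu_j(i)$ for each $i\le q$, or \emph{undecided between $i$ and $q$}, with probability $2\eta$ for each $i<q$. Second, each undecided agent picks one of its two options with an independent fair coin.

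Let $\mathcal F$ be the outcome of the first stage. For $i<q$, let $D_i$ count the agents decided on $i$, and let $N_i$ count those undecided between $i$ and $q$. Given $\mathcal F$, the counts $X_1,\dots,X_{q-1}$ depend on disjoint sets of coins, so they are independent. They also determine $X_q$. Thus, for $x\in\Z^q$ with $\sigma(x)=n$,
\begin{equation}\label{eq:product}
\Pr(X=x\mid\mathcal F)=\prod_{i<q}B_{N_i}(x_i-D_i).
\end{equation}
Call $\mathcal F$ \emph{good} if $N_i\ge\eta n$ for all $i<q$. Since $\mathbb EN_i=2\eta n$, Fact~\ref{f:hoeffding} shows that this fails with probability at most $2qe^{-2\eta^2n}$.

(a) Deleting the last coordinate maps $L$ bijectively onto a $(d-1)$-dimensional affine subspace of $\R^{q-1}$. On that subspace, some $d-1$ coordinates determine the other $q-d$. Condition on a good $\mathcal F$ and on those $d-1$ coordinates of $X$. For $X$ to lie in $L$, each of $q-d$ independent binomials must take one prescribed value. By Fact~\ref{f:binom}, this has probability $O((\eta n)^{-(q-d)/2})$. Adding the exponentially small probability that $\mathcal F$ is not good proves (a).

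(b) For $i<q$, the conditional mean $M_i=D_i+N_i/2$ of $X_i$ is a sum of $n$ independent variables with values in $\{0,\frac12,1\}$, and $\mathbb EM_i=\mu_i$. By Fact~\ref{f:hoeffding}, the probability that $|M_i-\mu_i|>\sqrt{qn}$ for some $i<q$ is at most $2qe^{-2q}<\frac13$. So for large $n$, with probability at least $\frac12$, the outcome $\mathcal F$ is good and every $i<q$ satisfies
\[
\Bigl|(x_i-D_i)-\frac{N_i}2\Bigr|=|x_i-M_i|\le(R+\sqrt q)\sqrt n\le\frac{R+\sqrt q}{\sqrt\eta}\sqrt{N_i}.
\]
For such $\mathcal F$ we have $\eta n\le N_i\le n$, and each factor in~\eqref{eq:product} is $\Omega(n^{-1/2})$ by Fact~\ref{f:binom}. Averaging over $\mathcal F$ proves (b).
\end{proof}

\paragraph{Step 2. Cover and list the integer points.}

\begin{lem}[\textbf{Integer points}]\label{lem:points}
Let $d=\dim K$.
\begin{enumerate}
\item[(a)] Finitely many translates of $\spn K$ cover $\poly\cap\Z^q$.
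\item[(b)] For every probability vector $p\in K$ and every large $n$ with $\polyn\ne\emptyset$, there are $\Omega(n^{(d-1)/2})$ points $x\in\poly\cap\Z^q$ with $\sigma(x)=n$ and $|x-np|=O(\sqrt n)$.
\end{enumerate}
The constants and the threshold for $n$ depend only on $A$ and $b$.
\end{lem}

\begin{proof}
Use the notation of Fact~\ref{f:mw}. For $y\in K$, choose a representation $y=\sum_i\lambda_ig_i$ with all $\lambda_i\ge0$, and put $[y]=\sum_i\lfloor\lambda_i\rfloor g_i$. Then
\[
[y]\in K\cap\Z^q\qquad\text{and}\qquad|y-[y]|\le\sum_i|g_i|=O(1).
\]

(a) Write $x\in\poly\cap\Z^q$ as $u+y$ with $u\in Q$ and $y\in K$. The integer vector $x-[y]=u+(y-[y])$ is bounded, so it has only finitely many possible values. Since $[y]\in\spn K$, this proves (a).

(b) We first make two choices that do not depend on $n$ or $p$.

\emph{Blocks.} Since $K$ contains a probability vector, some generator $v_1$ has $\sigma(v_1)>0$. Extend it by other generators to a basis $v_1,\dots,v_d$ of $\spn K$. Add a large integer multiple of $v_1$ to each of $v_2,\dots,v_d$ to make all sums positive, and then multiply the vectors by positive integers to make the sums equal. We obtain linearly independent $v_1,\dots,v_d\in K\cap\Z^q$ with a common sum $s\ge1$.

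\emph{Starting points.} For each residue modulo $s$ that $\sigma$ attains on $\poly\cap\Z^q$, fix one point of $\poly\cap\Z^q$ that attains it. There are at most $s$ such points.

Because $\polyn\ne\emptyset$, one of the starting points $f$ has $\sigma(f)\equiv n\pmod s$. Put
\[
z=f+s\left[\frac{n-\sqrt n}{s}\,p\right].
\]
Then $z\in\poly\cap\Z^q$, $\sigma(z)\equiv n\pmod s$, and $|z-(n-\sqrt n)p|=O(1)$. Hence $T=(n-\sigma(z))/s$ is an integer equal to $\sqrt n/s+O(1)$, and is positive for large $n$. Consider the points
\begin{equation}\label{eq:list}
z+t_1v_1+\dots+t_dv_d,\qquad t_1,\dots,t_d\in\Z_{\ge0},\quad t_1+\dots+t_d=T.
\end{equation}
They are integral, lie in $\poly+K\subseteq\poly$, have sum $\sigma(z)+sT=n$, and are within $O(\sqrt n)$ of $np$. By linear independence they are distinct, so there are $\binom{T+d-1}{d-1}=\Omega(n^{(d-1)/2})$ of them.
\end{proof}

\paragraph{Step 3. Four bounds for a given $\vec\pi$.} Suppose that $\polyn\ne\emptyset$ and that $\vec\pi$ is strictly positive by $\epsilon$. The first bound holds for all $n$ and the others for large $n$, uniformly in $\vec\pi$ and $p$.

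\begin{enumerate}
\item[(B1)] \emph{$\Pr(X\in\poly)\ge\epsilon^n$.}

Some sequence of $n$ votes has its histogram in $\poly$, and every sequence has probability at least $\epsilon^n$.

\item[(B2)] \emph{If $\dist(\mu/n,K)\ge\delta$ for a fixed $\delta>0$, then $\Pr(X\in\poly)\le2qe^{-\delta^2n/2}$.}

Since $\poly=Q+K$ and $K$ is a cone, $\dist(\mu,\poly)\ge\delta n-O(1)\ge\delta n/2$. Apply Fact~\ref{f:hoeffding} to each coordinate of $X$.

\item[(B3)] \emph{If $K$ contains a probability vector, then $\Pr(X\in\poly)=O(n^{(d-q)/2})$.}

The form $\sigma$ is not identically zero on $\spn K$. Therefore each translate in Lemma~\ref{lem:points}(a) meets $\{\sigma=n\}$ in an affine subspace of dimension $d-1$. Apply Lemma~\ref{lem:coins}(a) to each of them.

\item[(B4)] \emph{If $|\mu-np|\le\sqrt n$ for a probability vector $p\in K$, then $\Pr(X\in\poly)=\Omega(n^{(d-q)/2})$.}

Lemma~\ref{lem:points}(b) supplies $\Omega(n^{(d-1)/2})$ integer points of $\poly$ with sum $n$ within $O(\sqrt n)$ of $\mu$. By Lemma~\ref{lem:coins}(b), each has probability $\Omega(n^{(1-q)/2})$. (In particular, these points are nonnegative, so no separate check is needed.)
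\end{enumerate}

\paragraph{Step 4. The two adversaries.} If $\polyn=\emptyset$, the probability is $0$ for every $\vec\pi$, so assume otherwise. Then (B1) gives both exponential lower bounds. It also shows that finitely many values of $n$ can be absorbed into the constants, so we may take $n$ large. Note that $\mu/n\in\conv(\Pi)$ for every $\vec\pi\in\Pi^n$.

\medskip\noindent\textbf{Exponential case of Sup.} The compact set $\conv(\Pi)$ is disjoint from the closed set $K$, so their distance is positive. Thus (B2) applies to all $\vec\pi\in\Pi^n$ with the same $\delta$.

\medskip\noindent\textbf{Polynomial case of Sup.} The upper bound is (B3). For the lower bound, observe that
\begin{equation}\label{eq:mix}
\text{for each fixed }p\in\conv(\Pi),\text{ some }\vec\pi\in\Pi^n\text{ has }|\mu-np|=O(1).
\end{equation}
Indeed, write $p$ as a convex combination $\sum_{i=1}^ta_i\pi^{(i)}$ of members of $\Pi$. Assign $\pi^{(i)}$ to $\lfloor na_i\rfloor$ agents, and assign $\pi^{(1)}$ to the fewer than $t$ agents who remain. Now take $p\in K\cap\conv(\Pi)$ in~\eqref{eq:mix} and apply (B4).

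\medskip\noindent\textbf{Exponential case of Inf.} Since $K$ is convex and does not contain $\conv(\Pi)$, some $\pi\in\Pi$ lies outside $K$. Assign $\pi$ to every agent and apply (B2).

\medskip\noindent\textbf{Polynomial case of Inf.} For every $\vec\pi\in\Pi^n$, the probability vector $p=\mu/n$ lies in $K$. Hence (B3) and (B4) both apply.

\medskip
This proves Theorem~\ref{thm:main}.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:union}}\label{app:union}

The zero case is immediate. There are finitely many possible sets of active polyhedra, so it suffices to treat the values of $n$ that share one nonempty active set. Then $d_n$, $\alpha_n=\alpha$, and $\beta_n=\beta$ do not depend on $n$. Discard the inactive polyhedra. By (B1) we may again take $n$ large. For every $\vec\pi$,
\[
\max_i\Pr(X\in\poly_i)\le\Pr(X\in\upoly)\le I\max_i\Pr(X\in\poly_i).
\]
The supremum over $\vec\pi$ commutes with the maximum over $i$, so the Sup part follows from Theorem~\ref{thm:main}.

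For the lower bound on Inf, use (B1) if $\beta<0$. If $\beta>0$, then for every $\vec\pi$ the vector $\mu/n$ lies in some $K_i$ of dimension at least $\beta$, and (B4) applies.

For the upper bound on Inf, fix $p\in\conv(\Pi)$ with $d_n(p)=\beta$, and choose $\vec\pi$ by~\eqref{eq:mix}. If $p\notin K_i$, then $\Pr(X\in\poly_i)$ is exponentially small by (B2) with $\delta=\dist(p,K_i)/2$. If $p\in K_i$, then $0<\dim K_i\le\beta$, and (B3) gives $\Pr(X\in\poly_i)=O(n^{(\beta-q)/2})$. The latter situation cannot arise when $\beta<0$.\hfill$\Box$

\section{Materials for Section~\ref{sec:ties}}\label{app:ties}

\subsection{Proof of Theorem~\ref{thm:ties}}

For each pattern $\tau$ of a profile, of any size, with exactly $k$ winners, let
\[
\poly_\tau=\{x:h_i(x)=0\text{ whenever }\tau_i=0,\ \ \tau_ih_i(x)\ge1\text{ whenever }\tau_i\ne0\}.
\]
The forms are integral, so a histogram lies in $\poly_\tau$ exactly when its pattern is $\tau$. Thus $\poly_\tau$ is active at $n$ exactly when $\tau\in\mathcal T_n$. Its cone $K_\tau$ is obtained by replacing $1$ with $0$, so $p\in K_\tau$ exactly when $\tau$ refines $p$. A histogram with pattern $\tau$ satisfies $\tau_ih_i(x)>0$ whenever $\tau_i\ne0$. Hence $K_\tau$ has nonempty interior in the subspace defined by its equations, and $\dim K_\tau=q-\mathrm{rk}(\tau)$. Apply Theorem~\ref{thm:union} to $\bigcup_\tau\poly_\tau$.\hfill$\Box$

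\subsection{Proof of Corollary~\ref{coro:score}}

For each set $W$ of $k$ alternatives, let $\poly_W$ require that the scores in $W$ be equal and exceed all other scores by at least $1$. By symmetry, either all of these polyhedra are active at $n$ or none is. The cone of $\poly_W$ contains $p$ exactly when every member of $W$ wins at $p$. If $\poly_W$ is active, then as above its cone has codimension equal to the rank of the equations.

That rank is $k-1$. To see this, suppose that $\sum_ac_a\,\mathrm{score}(a)$ vanishes on every ranking, where $\sum_ac_a=0$. Exchanging $a$ and $a'$ in a ranking with $a$ first and $a'$ last gives $(c_a-c_{a'})(s_1-s_m)=0$. So all $c_a$ are equal, and hence zero. Now apply Theorem~\ref{thm:union} to $\bigcup_W\poly_W$.\hfill$\Box$

\subsection{Ranks for the Other Two Families}

\paragraph{Edge-order-based rules.} The $\binom m2$ margins, one for each pair of alternatives, are linearly independent, because exchanging two adjacent alternatives in a vote changes only their margin. A class of $t$ equal positive margins imposes $t-1$ independent equations, and the reversed edges impose the same ones. Each pair with margin zero imposes one equation. Different classes involve different pairs, so $\mathrm{rk}(\tau)$ is the sum of these numbers. This is the quantity $\mathrm{Ties}(O)$ of~\cite[Section~4.2]{Xia21}.

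\paragraph{STV and Coombs.} Let $\varphi_{S,a}$ be the plurality score of $a\notin S$ after the set $S$ is deleted. Suppose that $\sum_{S,a}c_{S,a}\varphi_{S,a}=0$, where $\sum_ac_{S,a}=0$ for every $S$. If some coefficient is nonzero, take an inclusion-maximal $S$ that has one. For distinct $a,a'\notin S$, exchange $a$ and $a'$ in a ranking that begins with the members of $S$, then $a$, then $a'$. This affects $\varphi_{S',\cdot}$ only when $S'\supseteq S$, so maximality gives $c_{S,a}=c_{S,a'}$. All coefficients for $S$ are therefore equal, and hence zero, a contradiction.

It follows that $\mathrm{rk}(\tau)$ is the sum, over all $S$ and all classes of equal scores after deleting $S$, of the class size minus one. This is the quantity $\mathrm{Ties}(W)$ that~\cite{Xia21} uses for STV. Reversing all rankings gives the same conclusion for Coombs.

\end{document}
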